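# INITIALIZATION AND COMPUTATION WITH SPIKE-AND-SLAB POSTERIOR DISTRIBUTIONS: SMALL-NOISE LOWER BOUNDS FROM LEARNING WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a well-specified spike-and-slab linear regression with $n$ observations, $p$ covariates and expected sparsity $s$, where $s\ll p\le\exp(s^{O(1)})$. The slab is fixed (for instance Laplace) and the noise is polynomially small. Atchadé and Bhattacharyya (2018) observed that their sampler is slow if the initial model has false negatives or if the design is coherent. Under the learning with errors (LWE) assumption, we show that at suitable sample sizes below $s\log p$ both obstructions apply to every algorithm.

For i.i.d. Gaussian designs the posterior selects the true model above an explicit sample size $n_{\rm sel}$, and is then easy to sample from a small initial model without false negatives. Yet for $p$ polynomial in $s$, no polynomial-time algorithm finds more than $n\log(s\log p)/(2\log(p/s))+o(s)$ randomly omitted variables. In particular sparse recovery is hard in an identifiable regime, for instance at $n=2s$, $p=s^3$.

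If LWE is exponentially hard and $\log p\gg\log^2 s$, then at any fixed fraction of $n_{\rm sel}$ no algorithm running in time $2^{o(n)}$ turns an exact posterior draw into an independent one. Thus $n_{\rm sel}$ is the sharp threshold for sampling from a warm start. For a strongly block-correlated Gaussian design, with $p$ a large power of $s$, the standard assumption gives the same conclusion for polynomial-time algorithms.

## 1. Introduction

Consider the regression of a response $Z\in\mathbb R^n$ on the columns $X_1,\dots,X_p$ of a matrix $X$,
$$Z=X\theta_\star+\sigma\xi,\qquad \xi\sim \mathbf N(0,I_n),\tag{1}$$
with $\sigma$ known. The spike-and-slab prior (Mitchell and Beauchamp (1988); George and McCulloch (1997)) selects a model $\delta\subseteq\{1,\dots,p\}$ by including each variable independently with probability $q=s/p$. The selected coefficients are drawn independently from a density $g$. Write $\omega_\delta$ for the prior probability of $\delta$ and $\mu_\delta$ for the Lebesgue measure on vectors supported in $\delta$. The posterior distribution is
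$$\Pi(\delta,d\theta|Z)\propto\omega_\delta\,e^{-\|Z-X\theta\|_2^2/(2\sigma^2)}\prod_{j\in\delta}g(\theta_j)\,\mu_\delta(d\theta).\tag{2}$$
We assume that $(\delta_\star,\theta_\star)$ is drawn from the prior, independently of $X$ and $\xi$.

Atchadé and Bhattacharyya (2018) used posterior contraction to bound the mixing time of a sampler for a regularized spike-and-slab posterior. Their bound requires an initial model with no false negatives, and it grows exponentially with the coherence of $X$. Their simulations show three behaviors:

- fast mixing from such an initial model under an i.i.d. Gaussian design;
- slow mixing when a fifth of the true variables are initially missing;
- slower mixing under a coherent design, even from a good start.

These findings concern particular Markov chains. The collapsed sampler of Yang et al. (2016), under the assumptions of that paper, mixes from any start. So one may ask whether a better algorithm would remove the dependence on initialization and coherence. The question is most delicate for good starts. Since $\theta_\star$ is itself an exact draw from (2), the difficulty of finding the signal says nothing about a chain that begins there.

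### 1.1. Main contributions

Set
$$N=s\log p,\qquad h=s\log(p/s),\qquad \Lambda=\log(\sqrt s/\sigma),$$
$$n_{\rm sel}=s+\frac h\Lambda,\qquad n_{\rm lat}=\frac{2h}{\log N}.\tag{3}$$
We take $\sigma=N^{-\kappa}$ for a constant $\kappa\ge4$. The remaining conditions are H1–H2 below. For i.i.d. Gaussian designs, $n_{\rm sel}$ is the threshold for model selection (Theorem 3). Above it, a small initial model without false negatives makes sampling easy (Corollary 4). Our main results are three lower bounds. They are conditional on the hardness of LWE, the standard assumption of lattice-based cryptography.

The first concerns false negatives. If $p$ is polynomial in $s$, no polynomial-time algorithm discovers more than $(n/n_{\rm lat}+o(1))s$ of the true variables omitted at random from its initial model (Theorem 6). With a fraction $\beta$ omitted, sampling is therefore intractable between $n_{\rm sel}$ and $\beta n_{\rm lat}$, although the posterior concentrates on one model. The case $\beta=1$ is a gap between statistical and computational recovery for i.i.d. Gaussian designs.

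The second concerns the best possible start. Suppose that LWE is exponentially hard, $\log p\gg\log^2s$, and $n$ is a fixed fraction of $n_{\rm sel}$. The posterior then spreads over exponentially many models, but an algorithm given $\theta_\star$ and time $2^{o(n)}$ cannot find a second typical one (Theorem 9). In this regime the strategy of Atchadé and Bhattacharyya (2018) has a converse: a warm start gives efficient sampling only when the posterior selects the model.

The third concerns coherence. For a strongly block-correlated design with $p$ a large power of $s$, the standard LWE assumption rules out polynomial-time sampling from $\theta_\star$ (Theorem 10). This happens at values of $(n,p,\sigma)$ for which the i.i.d. design is easy from the same start.

For i.i.d. Gaussian designs, samplers valid at every noise level are known when $n$ exceeds $s^3$ (Kumar et al. (2025)), $s^{3/2}$ (Kumar et al. (2026)) or $s$ (Lee et al. (2026)), up to logarithmic factors. Kumar et al. (2026) ask for the threshold. Under LWE, Corollary 7 shows that it is not $O(s)$.

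Earlier lower bounds in the identifiable regime of this design cover restricted methods: local search (Gamarnik and Zadik (2022)), low-degree polynomials (Bandeira et al. (2022)) and local Markov chains (Chen et al. (2024)). Reductions covering all algorithms have used worst-case designs (Zhang et al. (2014)), ill-conditioned random designs (Buhai et al. (2024); Kelner et al. (2024)), or a prior encoding a one-way function (Gupta et al. (2024)). The closest work is Gupte et al. (2024). They derive hardness of sparse regression from lattice problems, for ill-conditioned designs and for essentially isotropic designs in the non-identifiable regime. We know of no earlier reduction for the identifiable i.i.d. case, or for algorithms that are given a posterior draw.

Our tools come from lattice cryptography. The passage between uniform and Gaussian matrices follows Micciancio and Regev (2007) and Gupte et al. (2022). The replacement of a random matrix by one that loses information follows Goldwasser et al. (2010) and Micciancio and Peikert (2013). Lemma 14 is a variant of arguments of Ajtai (1996) and Vafa and Vaikuntanathan (2025). These tools concern integer vectors and modular arithmetic, and (1) has neither. We pay for the missing modular reduction by a counting argument, and we absorb the real coefficients into column scalings that the design does not reveal.

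### 1.2. Outline of the paper

Section 2 gives the contraction properties of $\Pi$ and the positive result. Section 3 states the lower bounds, which are proved in Section 4. The proofs for Section 2 use standard techniques and are in the Appendix.

### 1.3. Notation

Limits are taken as $s\to\infty$, and w.h.p. means with probability tending to one. Implicit constants do not depend on $s$. We write $X_\delta$ for the columns in $\delta$, and $\hat\theta_\delta\in\mathbb R^p$ for the least squares estimate in model $\delta$. A prime denotes transposition. The design is *i.i.d.* if its entries are independent $\mathbf N(0,1)$.

The *sampling error* of an algorithm that returns a model is the expected total variation distance between its output distribution, given its input, and the $\delta$-marginal of $\Pi(\cdot|Z)$.

## 2. Contraction properties of $\Pi$

We make the following assumptions.

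**H1.** The density $g$ is fixed, has bounded variation and a finite second moment, and can be sampled efficiently.

**H2.** We have $p/s\to\infty$, $\log p\le s^{O(1)}$, $s\le n\le N$, and $\sigma=N^{-\kappa}$ for a constant $\kappa\ge4$.

**Remark 1.** H1 covers the Laplace and Gaussian slabs, and implies that $g$ is bounded. H2 gives $s=o(h)$, $\log N=O(\log s)$ and $\Lambda\ge\frac92\log s$. It also implies that any $2p$ standard Gaussian vectors of dimension at most $n$ all have norm at most $2\sqrt N$ w.h.p. $\square$

Under H1–H2 the event
$$\mathcal E=\Big\{\big||\delta_\star|-s\big|\le s^{2/3},\ \ 2s^{-2}\le|\theta_{\star,j}|\le s/2\ \text{ for all }j\in\delta_\star,\ \ \|\xi\|_2\le2\sqrt n\Big\}$$
holds w.h.p. We say that a model $\delta$ *fits* if $\|Z-X\hat\theta_\delta\|_2\le2\sigma\sqrt n$. It is *plausible* if it fits, $|\delta|\le2s$, and $s^{-2}\le|\hat\theta_{\delta,j}|\le s$ for all $j\in\delta$.

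**Lemma 2.** *Assume H1–H2, an i.i.d. design, and $n\ge(1+\epsilon)s$ for a fixed $\epsilon>0$.*

*(a) Let $T\supseteq\delta_\star$ have at most $n$ elements and be independent of $(X,\xi)$ given $\theta_\star$. Then w.h.p. no model $T\setminus\{j\}$ with $j\in\delta_\star$ fits.*

*(b) W.h.p. each column of $X_{\delta_\star}$ is at distance at least $1$ from the span of the others, and $\delta_\star$ is plausible.*

*Proof.* See Section A.1. $\square$

If $\delta\sim\Pi(\cdot|Z)$, then $(X,Z,\delta)$ has the same law as $(X,Z,\delta_\star)$. So any set of models $\mathcal B$ determined by $(X,Z)$ satisfies
$$\mathbb E\,\Pi(\mathcal B|Z)=\mathbb P(\delta_\star\in\mathcal B).\tag{4}$$
In particular, under the conditions of Lemma 2 the plausible models carry almost all the posterior mass.

**Theorem 3.** *Assume H1–H2 and an i.i.d. design, and fix $\epsilon\in(0,1)$.*

*(a) If $n\ge(1+\epsilon)n_{\rm sel}$, then w.h.p. every model of size at most $(1+\epsilon/4)s$ that fits contains $\delta_\star$. Moreover $\mathbb E\,\Pi(\delta_\star|Z)\to1$.*

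*(b) If $n\le(1-\epsilon)n_{\rm sel}$, then $\Pi(\delta_\star|Z)\le e^{-\epsilon h/2}$ w.h.p.*

*Proof.* See Section A.2. $\square$

This is the analogue for continuous slabs of the threshold found by Reeves et al. (2019) for binary signals.

### 2.1. Initial models without false negatives

**Algorithm 1.** Given an initial model $\delta^{(0)}$:

1. Let $\hat\delta$ be the set of $j\in\delta^{(0)}$ such that $\delta^{(0)}\setminus\{j\}$ does not fit.
2. Return $\hat\delta$, with coefficients drawn from $\mathbf N\big(\hat\theta_{\hat\delta},\sigma^2(X_{\hat\delta}'X_{\hat\delta})^{-1}\big)$.

**Corollary 4.** *In the setting of Theorem 3(a), let $\delta^{(0)}\supseteq\delta_\star$. Suppose either that $|\delta^{(0)}|\le(1+\epsilon/4)s$, or that $\delta^{(0)}$ is as in Lemma 2(a). Then the expected total variation distance between the output distribution of Algorithm 1 and $\Pi(\cdot|Z)$ tends to $0$.*

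*Proof.* See Section A.3. $\square$

## 3. Lower bounds for posterior computation

### 3.1. The hardness assumptions

Let $Q$ be a prime, let $M$ be uniform on $\mathbb Z_Q^{d\times m}$, and set $\alpha=\sqrt d/Q$. The LWE problem is to decide, given $(M,y)$, whether $y$ is uniform on $[0,1)^m$ and independent of $M$, or
$$y=M'x/Q+e \pmod 1,\qquad x\text{ uniform on }\mathbb Z_Q^d,\quad e\sim\mathbf N(0,\alpha^2I_m).$$
The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases. The next assumptions refer to arbitrary sequences $d\to\infty$ with $d\le Q\le d^{O(1)}$.

**H3.** No test with $m$ and running time $d^{O(1)}$ has advantage $d^{-O(1)}$.

**H4.** No test with $m$ and running time $2^{o(d)}$ has advantage $2^{-o(d)}$.

**Remark 5.** By Regev (2009), a failure of H3 would give polynomial-size quantum circuits that approximate the shortest independent vectors problem within polynomial factors, on all lattices of infinitely many dimensions. H4 is stronger, and agrees with the best known attacks (Herold et al. (2018)).

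Algorithms in this section are randomized circuits that read finitely many digits of their real inputs, and time means circuit size. As is customary, we describe the reductions in exact arithmetic. They use only linear algebra and one-dimensional sampling, so polynomially many extra digits make the resulting errors exponentially small. $\square$

### 3.2. Initial models with false negatives

Fix $\beta\in(0,1]$. Place each element of $\delta_\star$ independently with probability $\beta$ in a set $F$ of false negatives. Let $\theta^{(0)}$ be $\theta_\star$ with the coordinates in $F$ set to zero. The algorithm receives $(X,Z,\theta^{(0)})$, so it knows even the values of the retained coefficients.

**Theorem 6.** *Assume H1–H2 and an i.i.d. design. Consider an algorithm that returns a set $\hat\delta$ of at most $2s$ variables. Suppose that either*

*(i) H3 holds, $p\le s^{O(1)}$, and the algorithm runs in polynomial time; or*

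*(ii) H4 holds and the algorithm runs in time $\exp(o(h/\log s))$.*

*Then for every fixed $\epsilon>0$, w.h.p.*
$$|\hat\delta\cap F|\le\Big(\frac n{n_{\rm lat}}+\epsilon\Big)s.$$

*Proof.* See Section 4.2. $\square$

**Corollary 7.** *Under the same assumptions and time bounds, suppose that*
$$(1+\epsilon)n_{\rm sel}\le n\le(1-\epsilon)\beta\,n_{\rm lat}.$$
*Then $\mathbb E\,\Pi(\delta_\star|Z)\to1$, but every algorithm with input $(X,Z,\theta^{(0)})$ has sampling error tending to $1$. Moreover there is $c>0$ such that every estimator $\tilde\theta$ computed from this input within the time bound satisfies $\|\tilde\theta-\theta_\star\|_2^2\ge cs$ w.h.p.*

*Proof.* Since $|F|=(\beta+o(1))s$ w.h.p., an output of size at most $2s$ misses at least $\epsilon\beta s/2$ true variables w.h.p. So the output differs from $\delta_\star$ w.h.p., and Theorem 3(a) gives the first claim.

For the second, let $\hat\delta$ index the $2s$ largest coordinates of $|\tilde\theta|$. For a small constant $\eta$, w.h.p. at least $\epsilon\beta s/4$ variables outside $\hat\delta$ have $|\theta_{\star,j}|\ge\eta$. If all of them have $|\tilde\theta_j|\le\eta/2$, the claim follows. Otherwise $|\tilde\theta_j|>\eta/2$ throughout $\hat\delta$, which contains at least $s/2$ null variables. $\square$

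For example, with $p=s^3$ and $\kappa=4$ we have $n_{\rm sel}\sim13s/9$ and $n_{\rm lat}\sim4s$, so $n=2s$ is hard from a cold start. For any constant $C>1$, the sample size $n=Cs$ lies in the hard window once $p$ is a large enough power of $s$ and $\kappa$ is large enough.

**Remark 8.** Theorem 6 makes no reference to a posterior. It therefore also rules out efficient sampling from any regularized or quasi-posterior distribution that concentrates on $\delta_\star$ in this window. Its proof needs only a samplable slab with a second moment and no atom at zero, so it covers binary signals as well. $\square$

### 3.3. Starting from an exact posterior draw

The algorithm now receives $(X,Z,\theta_\star)$ and returns a model $\hat\delta$.

**Theorem 9.** *Assume H1, H2, H4 and an i.i.d. design. Suppose that $s\log s=o(n)$ and $\log p=o(n)$. Then every algorithm running in time $2^{o(n)}$ satisfies*
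$$\mathbb P\big(\hat\delta\text{ is plausible and }\hat\delta\ne\delta_\star\big)\to0.\tag{5}$$
*If also $n\le(1-\epsilon)n_{\rm sel}$ for a fixed $\epsilon>0$, its sampling error tends to $1$.*

*Proof.* See Section 4.3. $\square$

Suppose that $\log p/\log^2s\to\infty$ and $n/n_{\rm sel}\to c\in(0,\infty)$. Then $n\asymp s\log p/\log s$, so both growth conditions hold, and the time bound includes every polynomial in $p$. Sampling from an exact draw takes polynomial time if $c>1$, by Corollary 4. Under H4 it is impossible in time $2^{o(n)}$ if $c<1$.

### 3.4. Coherent designs

Partition the variables into $s^3$ blocks whose sizes differ by at most one, and let $b(j)$ be the block of $j$. The *block design* is
$$X_j=\sqrt{1-\tau^2}\,V_{b(j)}+\tau\Gamma_j,\qquad\tau=N^4\sigma,\tag{6}$$
where the $V_b$ and $\Gamma_j$ are independent $\mathbf N(0,I_n)$ vectors. Its rows are i.i.d. Gaussian, with correlation $1-\tau^2$ within blocks. For this design we also require a plausible model to have at most one variable in each block.

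**Theorem 10.** *Assume H1–H3 and the design (6). Suppose that $p\le s^{O(1)}$, $\kappa\ge16$, $n\ge8s$, and*
$$(2\kappa s+7n)\log N\le h/2.\tag{7}$$
*Then $\Pi(\delta_\star|Z)\le e^{-h/3}$ w.h.p. Every polynomial-time algorithm with input $(X,Z,\theta_\star)$ satisfies (5) and has sampling error tending to $1$.*

*Proof.* See Section 4.4. $\square$

We have not optimized the exponents. At $n=10s$, $p=s^{400}$, $\kappa=50$, Corollary 4, Corollary 7 with $\beta=1/5$, and Theorem 10 all apply. So under H3 the three behaviors described in the introduction occur at a single choice of parameters, and the two slow ones hold for every polynomial-time algorithm.

### 3.5. Mixing time of Markov chains

**Corollary 11.** *Take the setting of Theorem 9 with $n\le(1-\epsilon)n_{\rm sel}$, or that of Theorem 10. Let $P$ be a Markov kernel, depending on $(X,Z)$, of which $K$ steps can be simulated within the stated time.*

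*(a) If $P$ leaves $\Pi(\cdot|Z)$ invariant, the stationary chain satisfies $\delta_K=\delta_0$ w.h.p.*

*(b) For every constant $L>1$ there are initial distributions $\nu_0\le L\,\Pi(\cdot|Z)$ with*
$$\liminf\ \mathbb E\|\nu_0P^K-\Pi(\cdot|Z)\|_{\rm tv}\ge1-1/L.$$

*Proof.* A stationary start has the same joint law with $(X,Z)$ as $\theta_\star$, so (5) applies to it. In (a), $\delta_K$ is plausible w.h.p. by (4), which proves the claim.

For (b), we have $\mathbb E\sum_\delta\Pi(\delta|Z)^2=\mathbb E\,\Pi(\delta_\star|Z)\to0$. The largest atom thus tends to zero in probability, and there is a set of models $\mathcal A$ with posterior mass between $1/L$ and $1/L+o_{\mathbb P}(1)$. Let $\nu_0$ be the posterior conditioned on $\mathcal A$, and let $\mathcal B$ be the set of plausible models. Then $\mathbb E\,\Pi(\mathcal B\setminus\mathcal A|Z)\to1-1/L$. On the other hand $\mathbb E\,\nu_0P^K(\mathcal B\setminus\mathcal A)$ is at most $L$ times the probability in (5). $\square$

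In these settings, a simulation study initialized at the truth reports the true model whichever efficient invariant sampler is used, although that model has exponentially small posterior probability.

**Remark 12.** The theory of Atchadé and Bhattacharyya (2018) assumes bounded sparse eigenvalues, which corresponds to $n\gtrsim s\log p$. There the lasso supplies a good initial model at our noise levels (Wainwright (2009)), so no analogue of Corollary 7 can hold. We do not settle the range between $n_{\rm lat}$ and the lasso threshold. Its width is a factor of order $\log N$ when $\log(p/s)\asymp\log p$. This is of order $\log\log p$ when $s$ is a power of $\log p$. $\square$

## 4. Proofs of Theorem 6, Theorem 9 and Theorem 10

### 4.1. Some preliminary results

For $w\ne0$ and $u\in[0,1)$, the *$w$-lift* of $u$ is a random point $x$ of $(u+\mathbb Z)/w$, chosen with probability proportional to $e^{-x^2/2}$. Thus $wx\equiv u\pmod1$. Vectors are lifted entrywise and independently.

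**Lemma 13.** *Lift at most $p^3$ independent uniform variables, using fixed weights of modulus at least $\sqrt{\log p}$. The joint density of the lifts is $1+o(1)$ times the standard Gaussian density, uniformly in the point and the weights.*

*Proof.* Let $\rho_w$ be the density of $wG$ modulo $1$, for $G\sim\mathbf N(0,1)$. The lift of $u$ has the law of $G$ given $wG\equiv u$. So the lift of a uniform variable has the density of $G$ divided by $\rho_w(wx)$. By Poisson summation,
$$|\rho_w-1|\le2\sum_{k\ge1}e^{-2\pi^2k^2w^2}\le3p^{-19}.$$
Multiplying over the entries gives the result. $\square$

**Lemma 14.** *Assume H2 and $s\le d\le N$. Consider an experiment that draws auxiliary variables, including weights $|w_j|\ge\sqrt{\log p}$, and then receives independent vectors $G_1,\dots,G_p\sim\mathbf N(0,I_d)$. Suppose that with probability $\zeta$ it outputs $v\in\mathbb Z^p$ such that*
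$$0<\|v\|_1\le N^5,\qquad\Big\|\sum_jv_jw_jG_j\Big\|_2\le\frac1N.\tag{8}$$
*Then for large $s$ there is an LWE test in dimension $d$, with $m=p+d$ and a prime $Q\in[N^7,2N^7]$, that has advantage at least $\zeta/4$. Its time is polynomial in $p$ and in the time of the experiment.*

*Proof.* Split the LWE matrix as $[M_1,M_2]$ with $M_2$ square. Reject if $M_2$ is singular modulo $Q$, which has probability $o(1)$. Otherwise $\bar M=M_2^{-1}M_1$ is uniform, and we take its entries in $\{0,\dots,Q-1\}$. Draw $R$ uniformly from $[0,1)^{d\times p}$. Then $A=(\bar M+R)/Q$ is uniform on $[0,1)^{d\times p}$.

Run the experiment with $G_j$ equal to the $w_j$-lift of the column $A_j$, and reject unless (8) holds. By Lemma 13, (8) holds with probability $(1+o(1))\zeta$. In that case $r=\sum_jv_jw_jG_j$ is congruent to $Av$ modulo $1$. Hence $u=Qr-Rv$ is an integer vector congruent to $\bar Mv$ modulo $Q$. The vector $\bar v=(v,-u)$ is nonzero, satisfies $[M_1,M_2]\bar v\equiv0\pmod Q$, and obeys
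$$\alpha\|\bar v\|_2\le\frac{\sqrt d}Q\Big(N^5+\frac QN+\sqrt d\,N^5\Big)=o(1).$$

Accept if $\langle y,\bar v\rangle$ is within $1/4$ of an integer. The vector $\bar v$ was computed without using $y$. If $y$ is uniform, the conditional acceptance probability is $1/2$. In the other case $\langle y,\bar v\rangle\equiv\langle e,\bar v\rangle$, which has standard deviation $o(1)$, so the conditional acceptance probability is $1-o(1)$. $\square$

### 4.2. Proof of Theorem 6

The idea is to replace $X$ by an indistinguishable matrix under which $Z$ takes too few values to identify $F$.

We may assume $n\le2n_{\rm lat}$, since the claim is otherwise trivial. Suppose that it fails with probability at least $\zeta>0$ along a subsequence. In case (i) take $d=\lceil\sqrt s\rceil$. In case (ii), let $t$ be the running time and take $d\ge\sqrt s$ with $\log(pt)=o(d)$ and $d=o(h/\log s)$. Let $Q$ be a prime in $[N^{\kappa+2},2N^{\kappa+2}]$. In both cases
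$$d\le Q\le d^{O(1)},\qquad d\log Q=o(h),\qquad\alpha\sqrt{ns}/\sigma\to0.\tag{9}$$

**A test on matrices.** Given $A\in[0,1)^{n\times p}$, draw $a_1,\dots,a_p$ independently from $g$. Set
$$J=\{j:|a_j|\ge1/\log s\},\qquad W=\sqrt{\log p}\,\log s.$$
For $j\in J$ let $X_j$ be the $Wa_j$-lift of $A_j$. For $j\notin J$ draw $X_j\sim\mathbf N(0,I_n)$. Independently draw $(\delta_\star,F,\xi)$ as in the model, and set $\theta_{\star,j}=a_j\mathbf 1\{j\in\delta_\star\}$. Form $Z$ and $\theta^{(0)}$, and run the algorithm. With $F_1=F\cap J$ and $r=(n/n_{\rm lat}+\epsilon/2)s$, accept if
$$|\hat\delta\cap F_1|\ge r\qquad\text{and}\qquad\Big\|\sum_{j\in F_1}a_jX_j\Big\|_2\le\sqrt{ns}\,\log s.\tag{10}$$

**Uniform input.** If $A$ is uniform, Lemma 13 shows that the law of $(a,X)$ is within $o(1)$ in total variation of that of $a$ and an independent i.i.d. design. Under the latter law, $\mathbb E|F\setminus J|=o(s)$ and the squared norm in (10) has mean $O(ns)$. So the test accepts with probability at least $\zeta-o(1)$.

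**Structured input.** Now let
$$A=BM/Q+E\pmod1,\tag{11}$$
where $B\in\mathbb Z_Q^{n\times d}$ and $M\in\mathbb Z_Q^{d\times p}$ are uniform and $E$ has independent $\mathbf N(0,\alpha^2)$ entries. Put
$$\bar E=\sum_{j\in F_1}E_j,\qquad Y=W\sum_{j\in F_1}a_jX_j-\bar E.$$
Since $Wa_jX_j\equiv BM_j/Q+E_j\pmod1$ for $j\in J$, the vector $Y$ lies in the lattice $\mathcal L=\mathbb Z^n+Q^{-1}B\mathbb Z^d$. Moreover $Z=\tilde Z+\bar E/W$, where
$$\tilde Z=X\theta^{(0)}+\sum_{j\in F\setminus J}a_jX_j+\frac YW+\sigma\xi.$$
Given all variables except $\xi$, the laws of $Z$ and $\tilde Z$ are within $\|\bar E\|_2/\sigma$ in total variation. Also $\mathbb E\|\bar E\|_2\le\alpha\sqrt{ns}$. By (9), giving the algorithm $\tilde Z$ instead of $Z$ changes the acceptance probability by $o(1)$. We make this replacement.

Up to an event of probability $o(1)$, acceptance implies $\|Y\|_2\le R_0=2\sqrt{nN}\log^2s$. The lattice $\mathcal L$ is a union of at most $Q^d$ cosets of $\mathbb Z^n$. By comparing volumes, each coset has at most $(CR_0/\sqrt n)^n$ points of norm at most $R_0$, for an absolute constant $C$. So the number of points of $\mathcal L$ in this ball is at most
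$$\exp\Big(d\log Q+\frac n2\log N+O(n\log\log s)\Big)=\exp\Big(\frac n{n_{\rm lat}}h+o(h)\Big).\tag{12}$$

Condition on $a$, $X$, $B$, $M$, $E$, $\xi$, $\delta_\star\setminus F$, $F\setminus J$, and the coins of the algorithm. The output is then a deterministic function $\hat\delta(Y)$. The elements of $J$ belong to $F_1$ independently, each with probability either $0$ or $\beta q/(1-q+\beta q)\le q$. For a fixed point $z\in\mathcal L$, the set $\hat\delta(z)$ has at most $2s$ elements, so
$$\mathbb P\big(|\hat\delta(z)\cap F_1|\ge r\big)\le2^{2s}q^r=\exp\Big(-\Big(\frac n{n_{\rm lat}}+\frac\epsilon2\Big)h+o(h)\Big).$$
A union bound over the points counted in (12) shows that the test accepts with probability $o(1)$.

**Conclusion.** The test distinguishes (11) from the uniform law with advantage $\zeta-o(1)$. Interpolate between the two laws by replacing one row at a time, keeping a common $M$. Some consecutive pair is distinguished with advantage $(\zeta-o(1))/n$. Given an LWE instance $(M,y)$, we can place $y$ in the row where this pair differs and simulate the other rows from $M$. This contradicts H3 in case (i) and H4 in case (ii). $\square$

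### 4.3. Proof of Theorem 9

Suppose that the probability in (5) is at least $\zeta>0$ along a subsequence. We build an experiment for Lemma 14 with $d=n-2s$.

Draw $\theta_\star$, $\xi$ and $X_{\delta_\star}$, and stop unless $\mathcal E$ holds. Choose $U\in\mathbb R^{n\times d}$ with orthonormal columns and $U'X_{\delta_\star}=0$. Draw $t_1,\dots,t_p$ independently and uniformly from $[1,2]$, and set $w_j=2\sqrt{\log p}/t_j$. For $j\notin\delta_\star$ put
$$X_j=UG_j+(I_n-UU')\tilde G_j,\tag{13}$$
where the $\tilde G_j$ are fresh $\mathbf N(0,I_n)$ vectors. Form $Z$ and run the algorithm. Its input follows the model. The variables $t_j$ are independent of this input, of the $G_j$, and of the output.

With probability at least $\zeta-o(1)$, the output $\hat\delta$ is plausible, the set $D=\hat\delta\setminus\delta_\star$ is nonempty, and $\max_j\|G_j\|_2\le2\sqrt N$. Here we used Lemma 2(a) with $T=\delta_\star$ to exclude proper subsets of $\delta_\star$. Work on this event and write $\hat\theta=\hat\theta_{\hat\delta}$. Since $U'Z=\sigma U'\xi$,
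$$\Big\|\sum_{j\in D}\hat\theta_jG_j\Big\|_2=\|U'X\hat\theta\|_2\le4\sigma\sqrt n.\tag{14}$$

The relation (14) has real coefficients. We use the hidden scalings $t_j$ to turn it into an integer relation. For $j\in D$ let $v_j$ be the integer nearest to $s^2t_j\hat\theta_j$, and set $v_j=0$ otherwise. Plausibility gives $v_j\ne0$ on $D$, and $\|v\|_1\le6s^4\le N^5$.

Given everything except the $t_j$, the numbers $s^2t_j\hat\theta_j$, $j\in D$, are independent. Each is uniform on an interval of length at least $1$. At least half of such an interval consists of full periods, so each number is within $N^{-3}$ of an integer with probability at least $N^{-3}$. With conditional probability at least $N^{-6s}$ this holds for all $j\in D$. Since $t_jw_j=2\sqrt{\log p}$, (14) then gives
$$\Big\|\sum_jv_jw_jG_j\Big\|_2\le8s^2\sigma\sqrt{n\log p}+8sN^{-3}\sqrt{N\log p}\le16N^{-3/2}\le\frac1N.$$

Lemma 14 now gives an LWE test with advantage at least $(\zeta-o(1))N^{-6s}/4$. This is $2^{-o(d)}$ because $s\log s=o(n)$. Its running time is $2^{o(d)}$ because $\log p=o(n)$. This contradicts H4 and proves (5).

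If $n\le(1-\epsilon)n_{\rm sel}$, the plausible models other than $\delta_\star$ have expected posterior mass tending to $1$, by Lemma 2(b), (4) and Theorem 3(b). Together with (5), this shows that the sampling error tends to $1$. $\square$

### 4.4. Proof of Theorem 10

Condition (7) implies $p\ge s^3$. Two true variables therefore share a block with probability $O(1/s)$, and we add to $\mathcal E$ the requirement that none do. The true columns are then independent standard Gaussian vectors, so $\delta_\star$ is plausible w.h.p. by Lemma 2(b). For $\theta\in\mathbb R^p$, let $S\theta$ denote the vector of its block sums.

W.h.p. all the $V_b$ and $\Gamma_j$ have norm at most $2\sqrt N$, and
$$\|Vu\|_2\ge s^{-4}\|u\|_\infty\quad\text{whenever }u\text{ has at most }4s\text{ nonzero entries}.\tag{15}$$
Indeed, the squared distance from a column of $V$ to the span of $4s-1$ others is chi-square with more than $4s$ degrees of freedom. By (18), this distance is below $s^{-4}$ with probability at most $s^{-16s}$. There are at most $s^{12s}$ choices of these columns.

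**The posterior is diffuse.** Consider the vectors $u$ with at most $2s$ nonzero entries, all in $\tau\mathbb Z\cap[-s,s]$. Their number is at most $(3s^4/\tau)^{2s}\le\sigma^{-2s}$. Let $\mathcal Z$ be the union of the balls of radius $\tau N^3$ around the points $\sqrt{1-\tau^2}\,Vu$. Rounding $S\theta_\star$ shows that $Z\in\mathcal Z$ w.h.p., and
$$\operatorname{vol}(\mathcal Z)\le\sigma^{-2s}(2\tau N^3)^n.$$
The density of $Z$ given the design and $\delta_\star$ is at most $(2\sigma)^{-n}$. So (19) and (7) give, w.h.p.,
$$\log\Pi(\delta_\star|Z)\le-(1-o(1))h+(2\kappa s+7n)\log N\le-h/3.$$

**The reduction.** Suppose that the probability in (5) is at least $\zeta>0$ along a subsequence. Take $d=n-4s$. Draw $\theta_\star$, $\xi$, $V$ and $\Gamma_{\delta_\star}$, and stop unless $\mathcal E$ holds. Choose $U\in\mathbb R^{n\times d}$ with orthonormal columns that are orthogonal to $V_{b(j)}$ and $\Gamma_j$ for all $j\in\delta_\star$. If the block of $j$ contains a true variable, set
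$$w_j=s^2\sqrt{\log p}\,(S\theta_\star)_{b(j)}.$$
Otherwise set $w_j=\sqrt{\log p}$. For $j\notin\delta_\star$, define $\Gamma_j$ by the right-hand side of (13). Form $X$ and $Z$, and run the algorithm.

With probability at least $\zeta-o(1)$, the norm bounds and (15) hold, and $\hat\delta$ is plausible and different from $\delta_\star$. Write $\hat\theta=\hat\theta_{\hat\delta}$. We have $\|X(\hat\theta-\theta_\star)\|_2\le4\sigma\sqrt n$ and $\|\Gamma(\hat\theta-\theta_\star)\|_2\le8s^2\sqrt N$. Hence $\|VS(\hat\theta-\theta_\star)\|_2\le\tau N^3$, and (15) gives
$$\|S\hat\theta-S\theta_\star\|_\infty\le\tau N^7\le N^{-5}.\tag{16}$$

The nonzero entries of both vectors in (16) have modulus at least $s^{-2}$. So $\hat\delta$ and $\delta_\star$ occupy the same blocks, with one variable in each, and $D=\hat\delta\setminus\delta_\star$ is nonempty. As in (14),
$$\tau\Big\|\sum_{j\in D}\hat\theta_jG_j\Big\|_2\le4\sigma\sqrt n.$$
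By (16), the coefficients in this relation are almost proportional to the weights, so no guessing is needed. Using $\|G_j\|_2\le\|\Gamma_j\|_2\le2\sqrt N$, we get
$$\Big\|\sum_{j\in D}w_jG_j\Big\|_2\le N^2\Big(\frac{4\sigma\sqrt N}\tau+4sN^{-5}\sqrt N\Big)\le8N^{-3/2}.$$
Thus the indicator vector of $D$ satisfies (8), and Lemma 14 contradicts H3. This proves (5). The claim on the sampling error follows as in Section 4.3. $\square$

## Appendix A. Proofs of the results of Section 2

For an i.i.d. design, given $\theta_\star$ and a fixed model $T$ with $|T|<n$,
$$\|Z-X\hat\theta_T\|_2^2\sim(\sigma^2+v_T)\,\chi^2_{n-|T|},\qquad v_T=\sum_{j\in\delta_\star\setminus T}\theta_{\star,j}^2.\tag{17}$$
We also use the Chernoff bound
$$\mathbb P(\chi^2_\nu\le t)\le(et/\nu)^{\nu/2},\qquad t>0.\tag{18}$$
When applying (17), we condition on a value of $\theta_\star$ that satisfies the bounds in $\mathcal E$.

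### A.1. Proof of Lemma 2

By (17) and $\mathbb P(\chi^2_\nu\le t^2)\le t$, each model $T\setminus\{j\}$ with $j\in\delta_\star$ fits with probability at most $s^2\sigma\sqrt n$. Summing over $j$ gives at most $2s^3N^{-7/2}\to0$. This proves (a).

The squared distances in (b) are chi-square with at least $\epsilon s/2$ degrees of freedom. The first assertion follows from (18) and a union bound. On that event and $\mathcal E$,
$$\|\hat\theta_{\delta_\star}-\theta_\star\|_\infty\le\sigma\|\xi\|_2\le s^{-2},$$
so $\delta_\star$ is plausible. $\square$

### A.2. Proof of Theorem 3

**Part (a).** For $|T|\le(1+\epsilon/4)s$, put $\nu=n-|T|$. Then $\nu\Lambda\ge(1+\epsilon)h$ and $n/\nu=O(1)$. By (17) and (18),
$$\mathbb P(T\text{ fits})\le\exp\big(-\nu\,[\log(\sqrt{v_T}/\sigma)-O(1)]\big).$$
The number of subsets of $\{1,\dots,p\}$ of size at most $k$ is at most $\exp(k\log(p/s)+s)$. We split the models that miss a true variable into two classes.

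A model missing between $1$ and $s/4$ true variables has at most $(1+\epsilon)s/4+s^{2/3}$ null variables. So there are at most $\exp((1+\epsilon)h/4+o(h))$ such models. For each of them
$$\log(\sqrt{v_T}/\sigma)\ge\Lambda-\tfrac52\log s\ge\tfrac49\Lambda,$$
so it fits with probability at most $\exp(-\frac49(1+\epsilon)h+o(h))$.

There are at most $\exp((1+\epsilon/4)h+o(h))$ models missing more than $s/4$ true variables. For a small constant $\eta$, w.h.p. at most $s/8$ true coefficients have modulus below $\eta$. Then $v_T\ge\eta^2s/8$, and each such model fits with probability at most $\exp(-(1+\epsilon)h+o(h))$.

Both union bounds tend to zero. Since $\delta_\star$ fits on $\mathcal E$, it is w.h.p. the unique smallest model that fits. Applying (4) to this smallest model gives $\mathbb E\,\Pi(\delta_\star|Z)\to1$.

**Part (b).** We start with a bound valid for any design. Let $f_\delta$ be the density of $Z$ given the design and the model $\delta$, and let $f=\sum_\delta\omega_\delta f_\delta$. For any set $\mathcal Z$ determined by the variables that generate the design,
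$$\mathbb P\big(Z\in\mathcal Z,\ f(Z)<e^{-s}/\operatorname{vol}(\mathcal Z)\big)\le e^{-s}.$$
On $\mathcal E$ we have $\log\omega_{\delta_\star}\le-(1-o(1))h$. So if $Z\in\mathcal Z$ w.h.p., then w.h.p.
$$\log\Pi(\delta_\star|Z)\le-(1-o(1))h+\log\operatorname{vol}(\mathcal Z)+\log\|f_{\delta_\star}\|_\infty.\tag{19}$$

For the i.i.d. design, take for $\mathcal Z$ the centered ball of radius $C\sqrt{ns}$, with $C$ large. Then $\log\operatorname{vol}(\mathcal Z)=\frac n2\log s+O(n)$. Let $T$ consist of the first $k=\min(|\delta_\star|,n)$ elements of $\delta_\star$. Integrating out the coefficients in $T$ gives
$$\|f_{\delta_\star}\|_\infty\le\|g\|_\infty^k\,\sigma^{-(n-k)}\det(X_T'X_T)^{-1/2}.$$
The determinant is a product of independent $\chi^2_\nu$ variables with $n-k<\nu\le n$. Since $\sup_{\nu\ge1}\mathbb E(\chi_\nu^2/\nu)^{-1/4}<\infty$, Markov's inequality shows that w.h.p. it is at least
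$$e^{-O(n)}\frac{n!}{(n-k)!}\ge e^{-O(n)}s^k.$$
So (19) becomes
$$\log\Pi(\delta_\star|Z)\le-(1-o(1))h+(n-k)\Lambda+O(n).$$
The assumption on $n$ gives $(n-k)\Lambda\le(1-\epsilon)h$ and $n=o(h)$, which proves (b). $\square$

### A.3. Proof of Corollary 4

On $\mathcal E$, removing a null variable from $\delta^{(0)}$ leaves a model that fits. By Theorem 3(a) or Lemma 2(a), w.h.p. removing any true variable does not. So $\hat\delta=\delta_\star$ w.h.p. Since $\mathbb E\,\Pi(\delta_\star|Z)\to1$, it remains to compare the laws of the coefficients.

Condition on $(X,\delta_\star)$. Let $g^\otimes$ be the prior density of the selected coefficients, and let $\psi$ be the Gaussian density of the error $\hat\theta_{\delta_\star}-\theta_\star$. The pair $(\theta_\star,\hat\theta_{\delta_\star})$ has density $g^\otimes(\theta)\psi(\hat\theta-\theta)$. Under the density $g^\otimes(\hat\theta)\psi(\hat\theta-\theta)$, the law of $\theta$ given $\hat\theta$ is the Gaussian distribution in step 2 of Algorithm 1.

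Since $g$ has bounded variation, the $L^1$ distance between these two densities is $O(\int\|u\|_1\psi(u)\,du)$. By Lemma 2(b), this is $O(s\sigma)$ w.h.p. The expected total variation distance between the conditional laws is at most twice the distance between the joint laws. As $\hat\theta_{\delta_\star}$ is sufficient within the model, the result follows. $\square$

## References

Ajtai, M. (1996). Generating hard instances of lattice problems. In *Proc. STOC*.

Atchadé, Y. and Bhattacharyya, A. (2018). Regularization and computation with high-dimensional spike-and-slab posterior distributions. Preprint.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *Proc. NeurIPS*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. In *Proc. COLT*.

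Chen, Z., Sheehan, C. and Zadik, I. (2024). On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50** 880–903.

George, E. I. and McCulloch, R. E. (1997). Approaches for Bayesian variable selection. *Statist. Sinica* **7** 339–373.

Goldwasser, S., Kalai, Y. T., Peikert, C. and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. In *Proc. Innovations in Computer Science*.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. In *Proc. ICML*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *Proc. FOCS*.

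Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In *Proc. TCC*.

Herold, G., Kirshanova, E. and May, A. (2018). On the asymptotic complexity of solving LWE. *Des. Codes Cryptogr.* **86** 55–83.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proc. COLT*.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Lee, I., Xu, X. and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

Micciancio, D. and Peikert, C. (2013). Hardness of SIS and LWE with small parameters. In *Proc. CRYPTO*.

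Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **37** 267–302.

Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.* **83** 1023–1032.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In *Proc. COLT*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56** Article 34.

Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. In *Proc. STOC*.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

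Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*.
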